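# Lower and upper complexity bounds for deterministic QP-free algorithms in nonlinear semidefinite programming

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many systems of linear equations a QP-free algorithm must solve on a nonconvex semidefinite program with Lipschitz first derivatives, affine equality constraints and a strictly feasible starting point. Let $m$ be the order of the matrix constraint, $L$ the Lipschitz constant and $\Delta$ the initial objective gap. Let $\varepsilon$ and $\delta$ be the tolerances for stationarity and complementarity, with $\varepsilon^2/L\le\delta\le c\Delta$ for a small universal constant $c$. We give a strictly feasible algorithm that finds an approximate Fritz John point, and hence an approximate KKT point under a uniform constraint qualification. It solves $O(L\Delta/\varepsilon^2+\eta(\Delta/\varepsilon)\sqrt{Lm/\delta})$ systems, where $\eta$ is logarithmic in $m$, $1/\delta$ and a bound on the constraint matrix. We then prove that, with sufficiently many variables, every deterministic algorithm that sees the constraint derivatives only through linear systems needs $\Omega(L\Delta/\varepsilon^2+\min\{m,(\Delta/\varepsilon)\sqrt{Lm/\delta}\})$ of them. For large $m$ the bounds agree up to the factor $\eta$. In particular, if $\delta=\varepsilon^2/L$ and $m\ge(L\Delta/\varepsilon^2)^2$, then $\Omega(\sqrt m\,L\Delta/\varepsilon^2)$ systems are necessary, so the costs of nonconvexity and of the matrix constraint multiply.

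**MSC:** Primary 90C30; secondary 90C22, 90C60

**Keywords:** nonlinear semidefinite programming; QP-free algorithm; systems of linear equations; oracle complexity

## 1 Introduction

We study the nonlinear semidefinite program (NLSDP)

$$\min f(x)\quad\text{s.t.}\quad \mathcal A(x)\preceq0,\quad h(x)=0, \tag{1.1}$$

where $f:R^n\to R$ and $\mathcal A:R^n\to\mathcal S^m$ are smooth and possibly nonconvex, $h$ is affine, and $\mathcal S^m$ is the space of real symmetric matrices of order $m$.

One way to solve (1.1) is to solve a semidefinite subproblem at every iterate. Fares *et al.* [3] and Correa and Ramírez [2] developed methods of this kind. Another way, which goes back to the QP-free method of Panier *et al.* [4], uses only systems of linear equations (SLEs). Aroztegui *et al.* [5] carried this approach over to matrix constraints. Li, Yang and Jian [1] gave a QP-free algorithm that solves two SLEs with a common coefficient matrix per iteration, and studied its global convergence. The interior point method of Yamashita *et al.* [6] and the recent Gauss–Newton method of Bao *et al.* [7] are also built on SLEs.

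An SLE is cheaper than a semidefinite subproblem, but it also achieves less. Methods of prox-linear type need $O(\varepsilon^{-2})$ convex subproblems (see [8]), and an interior point method solves each with $O(\sqrt m)$ SLEs, up to a logarithm [9]. The question behind the QP-free approach is whether this product can be avoided.

Several upper bounds are known for related methods. Hinder and Ye [10] obtained $O(\varepsilon^{-7/4})$ trust-region steps for scalar constraints with Lipschitz Hessians. Arahata *et al.* [11] proved polynomial bounds for NLSDP. Dvurechensky and Staudigl [12] treated linear conic constraints, with bounds that are polynomial in the barrier parameter.

As for lower bounds, Carmon *et al.* [14] proved that $\Omega(\varepsilon^{-2})$ gradients are necessary without constraints. Sun and Hong [15] and Liu *et al.* [16] multiplied this bound by a condition number when linear constraints are accessed through matrix-vector products. See [17, 18] for matrix games in that model. These results do not cover SLEs, since one projection removes the condition number. The lower bounds of Todd and Ye [19] and Allamigeon *et al.* [20] concern particular classes of interior point methods for linear programming.

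In this paper we bound the number of SLEs from both sides. Under the assumptions A1–A3 of Section 2, put

$$N_1=\frac{L\Delta}{\varepsilon^2},\qquad N_2=\frac{\Delta}{\varepsilon}\sqrt{\frac{Lm}{\delta}}. \tag{1.2}$$

Theorem 4.1 shows that $O(N_1+\eta N_2)$ SLEs suffice to find an approximate Fritz John point, where $\eta$ is the logarithm in (3.1). Theorem 5.1 shows that every deterministic method in the oracle model of Definition 2.2 needs $\Omega(N_1+\min\{m,N_2\})$ SLEs when $n$ is large and $\delta\le c\Delta$. The coefficient matrices in that model may be nonsymmetric or indefinite, and all other computation is free.

For large $m$ this answers the question. At the tolerance $\delta=\varepsilon^2/L$, no deterministic choice of scalings, multiplier estimates, quasi-Newton matrices or warm starts avoids the product $\sqrt m\,N_1$. For larger $\delta$, solving the subproblems only partially reduces the product to $N_2$, up to the logarithm, and this is optimal.

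The algorithm combines Huard's method of centres [21] with quadratic majorants of the constraints, as in [22]. Its inner loop, and the square-root estimate in Lemma 4.1, adapt the path-following scheme of Dvurechensky and Nesterov [23]. The lower bound uses a resisting oracle [13] and an objective that is revealed link by link [14], with a delay between links as in [15, 16]. Its new ingredients are a delay that works against arbitrary SLEs and an objective that lets every link reuse one matrix constraint. Splitting the matrix among $s$ links would give only $\sqrt{ms}$ in place of $s\sqrt m$.

Section 2 defines the model. Sections 3 and 4 present and analyze the algorithm. Section 5 proves the lower bound, and Section 6 lists what remains open.

## 2 Preliminaries

We write $\langle A,B\rangle=\operatorname{Tr}(AB)$, and $\|\cdot\|_F$ and $\|\cdot\|_2$ for the Frobenius and spectral norms. The derivative of $\mathcal A$ is $D\mathcal A(x)$, with adjoint $D\mathcal A(x)^*$. Let $\mathcal N=\{d:\nabla h^Td=0\}$, let $\Pi$ be the orthogonal projection onto $\mathcal N$, and let $\bar m=m(m+1)/2$.

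The positive constants $L,\Delta,R,\varepsilon,\delta$ are given and satisfy $\varepsilon^2/L\le\delta\le\Delta$ and $R\ge2\Delta$. We make the following assumptions.

**A1** A point $x^0$ with $h(x^0)=0$ and $\mathcal A(x^0)\preceq-\delta I$ is given.

**A2** For all $x,y,d\in R^n$,
$$\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|,\qquad \|D\mathcal A(x)d-D\mathcal A(y)d\|_2\le L\|x-y\|\|d\|.$$

**A3** Every feasible $x$ with $f(x)\le f(x^0)+\delta$ satisfies $f(x)\ge f(x^0)-\Delta$ and $\mathcal A(x)\succeq-RI$.

No bound on $\|D\mathcal A\|$ and no nondegeneracy condition is imposed.

**Definition 2.1** A feasible point $x$ is an *$(\varepsilon,\delta)$-FJ point* if there are $\nu\ge0$ and $\Lambda\succeq0$ with $\nu+\operatorname{Tr}\Lambda=1$ and

$$\|\Pi(\nu\nabla f(x)+D\mathcal A(x)^*\Lambda)\|\le\varepsilon,\qquad\langle\Lambda,-\mathcal A(x)\rangle\le\delta. \tag{2.1}$$

It is an *$(\varepsilon,\delta)$-KKT point* if (2.1) holds with $\nu=1$ and some $\Lambda\succeq0$.

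**Remark 2.1** Division by $1+\operatorname{Tr}\Lambda$ shows that an $(\varepsilon,\delta)$-KKT point is an $(\varepsilon,\delta)$-FJ point. Conversely, let $x$ be an $(\varepsilon,\delta)$-FJ point with $\|\nabla f(x)\|\le M$. Suppose that $\mathcal A(x)+D\mathcal A(x)d\preceq-\omega I$ for some $d\in\mathcal N$ with $\|d\|\le1$ and some $\omega\ge2(\varepsilon+\delta)$. Testing (2.1) with $d$ gives $\omega(1-\nu)\le\varepsilon+\delta+\nu M$. Hence $\nu\ge\omega/(2\omega+2M)$, and $x$ is an $(\varepsilon/\nu,\delta/\nu)$-KKT point.

**Definition 2.2** An *SLE method* knows $n,m,x^0$ and the constants above. It obtains all other information through two kinds of calls, at points $x\in R^n$ of its choice.

1. An *evaluation* returns $f(x)$, $\nabla f(x)$ and $\mathcal A(x)$.
2. In an *SLE*, the method chooses an integer $k\ge0$, linear maps $C_1,\dots,C_6$ into $R^{n+\bar m+k}$, and a vector $b$. These define the square system
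$$C_1d+C_2w+C_3\Lambda+C_4\xi+C_5D\mathcal A(x)d+C_6D\mathcal A(x)^*\Lambda=b \tag{2.2}$$
in the unknowns $(d,w,\Lambda,\xi)\in\mathcal N\times\mathcal N^\perp\times\mathcal S^m\times R^k$. If the system is nonsingular, its solution is returned. Otherwise the oracle returns, at its own choice, a solution or a nonzero solution of the homogeneous system.

**Remark 2.2** In a Newton system, $w$ is the linear combination of the gradients of $h$ formed with their multipliers. Thus the two SLEs of [1], started from a feasible point, have the form (2.2) for any Hessian approximation and any multiplier estimate. So do the usual interior point and semismooth Newton systems. Computing $\Pi v$ or $D\mathcal A(x)^*\Lambda$ for a given $v$ or $\Lambda$ takes one SLE.

We need two standard facts on self-concordant functions.

**Lemma 2.1** ([9], [24, Section 4.1]) *Let $\Phi(z)=\langle c,z\rangle-\ln\det M(z)$ on $\{z:M(z)\succ0\}$, where $M$ is affine, and suppose that $\nabla^2\Phi\succ0$. Let $\|\cdot\|_z$ be the norm defined by $\nabla^2\Phi(z)$, and let $\|\cdot\|_z^*$ be its dual.*

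1. *If $\rho=\|v\|_z<1$, then $z+v$ is in the domain and $\Phi(z+v)\le\Phi(z)+\langle\nabla\Phi(z),v\rangle-\rho-\ln(1-\rho)$.*
2. *If $\rho=\|\nabla\Phi(z)\|_z^*<1$, then the Newton iterate $z^+$ satisfies $\|\nabla\Phi(z^+)\|_{z^+}^*\le\rho^2/(1-\rho)^2$.*

The next lemma says that a subspace of $\mathcal S^m$ of moderate codimension contains unit matrices that are almost positive semidefinite. The successive choice of vectors in its proof is a classical device for diagonalizing systems of forms [25].

**Lemma 2.2** *Let $m\ge12$, and let $\mathcal C\subset\mathcal S^m$ be a subspace of dimension at most $m/8$. Then there are orthonormal $E_1,E_2\in\mathcal C^\perp$ with $\operatorname{Tr}E_i=0$ and $E_i\succeq-(4/m)I$.*

*Proof* Let $H\subset R^m$ be a subspace of dimension $\lfloor m/2\rfloor$, and put $k=\dim H-\dim\mathcal C$. Then $k-1\ge m/4$. Choose orthonormal $y_1,\dots,y_k\in H$ successively so that
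$$y_j^TC(y_1+\dots+y_{j-1})=0\quad\text{for all }C\in\mathcal C.$$
This is possible because $y_j$ is subject to at most $j-1+\dim\mathcal C<\dim H$ linear conditions. The matrix
$$E=\Big(\sum_jy_j\Big)\Big(\sum_jy_j\Big)^T-\sum_jy_jy_j^T$$
is orthogonal to $\mathcal C$. Its nonzero eigenvalues are $k-1$, once, and $-1$, with multiplicity $k-1$. Hence $\operatorname{Tr}E=0$ and $E/\|E\|_F\succeq-I/(k-1)$. Apply this construction to two orthogonal subspaces $H$. □

## 3 The algorithm

We fix the parameters

$$\eta=\ln\frac{e(m+1)R}{\delta},\qquad\sigma=\frac{\varepsilon^2}{8L},\qquad\mu=\min\Big\{\sigma,\frac{\delta}{8(m+1)\eta}\Big\}, \tag{3.1}$$

and put $\bar\mu=(m+1)\mu$ and $\delta_1=\bar\mu(1+\ln(2R/\bar\mu))$. The function $u(3+\ln(2R/u))$ increases on $(0,R]$. Since $\eta\ge\ln(4e)$, we have $3+\ln(16\eta R/\delta)\le4\eta$. Therefore

$$2\bar\mu+\delta_1\le\delta/2. \tag{3.2}$$

For a level $\ell\le\ell_{-1}:=f(x^0)+\delta$, let $B_\ell(x)=\operatorname{diag}(f(x)-\ell,\mathcal A(x))$. The merit function is

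$$P(x,\ell,t)=t-\mu\ln\det\frac{tI-B_\ell(x)}{2R},\qquad\pi(x,\ell)=\min_tP(x,\ell,t),$$

where $P=+\infty$ unless $tI\succ B_\ell(x)$. It is convex in $(\ell,t)$, and

$$P\big(x,\ell,\lambda_{\max}(B_\ell(x))+\bar\mu\big)\le\lambda_{\max}(B_\ell(x))+\delta_1. \tag{3.3}$$

We call $(x,\ell)$ *admissible* if $h(x)=0$, $\ell\le\ell_{-1}$ and $P(x,\ell,t)\le0$ for some $t<0$. In that case $\mathcal A(x)\prec0$ and $f(x)<\ell$.

**Lemma 3.1** *Suppose that A1–A3 hold.*

1. *Let $h(x)=0$ and $\ell\le\ell_{-1}$. If $B_\ell(x)\preceq0$, then $B_\ell(x)\succeq-RI$. Consequently $P(x,\ell,0)>0$.*
2. *The pair $(x^0,\ell_{-1})$ is admissible.*
3. *If $(x,\ell)$ is admissible, then $\pi(x,\cdot)$ has a unique zero $\ell'$, and $\ell'\le\ell+\pi(x,\ell)$. The minimizer $t'$ of $P(x,\ell',\cdot)$ satisfies*
$$-\delta_1<t'<0,\qquad\mu\operatorname{Tr}\big((t'I-B_{\ell'}(x))^{-1}\big)=1. \tag{3.4}$$

*Proof* Part 1 follows from A3 and $\ell-f(x)\le\Delta+\delta\le R$. Part 2 follows from A1, (3.2) and (3.3).

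The function $\pi(x,\cdot)$ is convex and strictly decreasing, and it tends to $+\infty$ as $\ell\to-\infty$. Moreover $P(x,\ell-s,t+s)\le P(x,\ell,t)+s$ for $s\ge0$. This proves the claims about $\ell'$.

The convex set $\{(\ell'',t):\ell''\le\ell,\ P(x,\ell'',t)\le0\}$ contains a point with $t<0$ and, by part 1, no point with $t=0$. Hence $t'<0$. By (3.3), $t'>\lambda_{\max}(B_{\ell'}(x))\ge-\delta_1$. The trace identity is the optimality condition for $t'$. □

Let $x^k$ be the current iterate, with $\ell_k$ and $t_k$ given by Lemma 3.1(3). Write $B=B_{\ell_k}(x^k)$, and let $J$ be the derivative of $B_{\ell_k}$ at $x^k$. For $z=(d,t)\in\mathcal N\times R$ define

$$S(z)=tI-B-Jd-L\|d\|^2I,\qquad\Phi(z)=\frac t\mu-\ln\det\frac{S(z)}{2R}.$$

The matrix $S(z)$ is the Schur complement of the lower right block in
$$\begin{pmatrix}tI-B-Jd&\sqrt L\,I\otimes d^T\\ \sqrt L\,I\otimes d&I\end{pmatrix},$$
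which is affine in $z$. For $v=(v_d,v_t)$, put $S=S(z)$ and $S'v=v_tI-Jv_d-2L(d^Tv_d)I$. Then

$$\|v\|_z^2=\|S^{-1/2}(S'v)S^{-1/2}\|_F^2+2L\operatorname{Tr}(S^{-1})\|v_d\|^2. \tag{3.5}$$

This is positive for $v\ne0$, so Lemma 2.1 applies to $\Phi$ and to its linear perturbations.

Put $z_0=(0,t_k)$, $S_0=S(z_0)$ and $g=\nabla\Phi(z_0)$. Then $\Phi(z_0)=0$, and (3.4) gives $\langle g,v\rangle=\langle J^*S_0^{-1},v_d\rangle$. Consider the following SLE in $v\in\mathcal N\times R$, $w\in\mathcal N^\perp$ and $Y=\operatorname{diag}(\nu,\Lambda)$:

$$\begin{cases}2L\mu\operatorname{Tr}(S^{-1})v_d+J^*Y+2L(\operatorname{Tr}Y)d+w=b_1,\\ \operatorname{Tr}Y=b_2,\\ Y+\mu S^{-1}(S'v)S^{-1}=b_3.\end{cases} \tag{3.6}$$

Eliminating $Y$ and $w$ leaves the matrix $\mu\nabla^2\Phi(z)$, so (3.6) is nonsingular. We use two right-hand sides:

$$\begin{aligned}(b_1,b_2,b_3)&=(0,1,\mu S^{-1}),&&\text{which gives }v^0=-\nabla^2\Phi(z)^{-1}\nabla\Phi(z),\\(b_1,b_2,b_3)&=(\mu J^*S_0^{-1},0,0),&&\text{which gives }v^1=\nabla^2\Phi(z)^{-1}g.\end{aligned} \tag{3.7}$$

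The inner loop follows the path $\nabla\Phi(z)=\theta g$ and leaves it as soon as the merit function has fallen by $\sigma$.

**Algorithm B**

*Initialization.* Take $x^0$ from A1 and set $k=0$.

*Step 1.* Evaluate the problem at $x^k$. Compute the zero $\ell_k$ of $\pi(x^k,\cdot)$ and the minimizer $t_k$ of $P(x^k,\ell_k,\cdot)$. Obtain $J^*S_0^{-1}$ by one SLE. Set $z=z_0$ and $\theta=1$.

*Step 2.* Solve (3.6) for the two right-hand sides (3.7). Put $\gamma=\theta\sqrt{\langle g,v^1\rangle}=\theta\|g\|_z^*$. If $\gamma\le1/4$, stop and return $x^k$.

*Step 3.* Set $\theta:=\theta(1-1/(10\gamma))$, and then $z:=z+v^0+\theta v^1$.

*Step 4.* If $\mu\Phi(z)>-\sigma$, go to Step 2. Otherwise, with $z=(d,t)$, set $x^{k+1}=x^k+d$ and $k:=k+1$, and go to Step 1.

**Lemma 3.2** *Suppose that A1–A3 hold and $(x^k,\ell_{k-1})$ is admissible. If $z=(d,t)$ satisfies $\Phi(z)\le0$, then*
$$t<0,\qquad P(x^k+d,\ell_k,t)\le\mu\Phi(z),\qquad\langle g,z_0-z\rangle\le2R/\mu.$$

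*Proof* Write $B^+=B_{\ell_k}(x^k+d)$. By A2, $B^+\preceq B+Jd+\frac L2\|d\|^2I$, so
$$tI-B^+\succeq S(z)+\tfrac L2\|d\|^2I.$$
This proves the second inequality. By Lemma 3.1(1), the convex set $\{\Phi\le0\}$ therefore has no point with $t=0$. It contains $z_0$, so $t<0$.

It follows that $\frac L2\|d\|^2I\preceq-B^+\preceq RI$. Since $B\preceq0$, we obtain $-Jd\preceq B-B^++\frac L2\|d\|^2I\preceq2RI$. By (3.4), $\langle g,z_0-z\rangle=\langle S_0^{-1},-Jd\rangle\le2R/\mu$. □

**Lemma 3.3** *Suppose that A1–A3 hold. Then Algorithm B is well defined, every $x^k$ is strictly feasible, and $\ell_{k+1}\le\ell_k-\sigma$. Whenever Step 2 is entered,*

$$\|\nabla\Phi(z)-\theta g\|_z^*\le0.02, \tag{3.8}$$

*and each execution of Step 3 decreases $\Phi$ by at least $\gamma/25$.*

*Proof* Inequality (3.8) holds at $z_0$. Assume it holds at $z$, and let $\gamma>1/4$. Put $e=\nabla\Phi(z)-\theta g$ and $\hat g=g/\|g\|_z^*$. The displacement in Step 3 is
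$$v=-\nabla^2\Phi(z)^{-1}(e+0.1\hat g),\qquad\|v\|_z\le0.12.$$
It is the Newton step for $\Phi-\theta\langle g,\cdot\rangle$ with the new value of $\theta$. Since $(0.12/0.88)^2<0.02$, Lemma 2.1 shows that (3.8) is preserved.

From $\nabla\Phi(z)=\gamma\hat g+e$ we get $\langle\nabla\Phi(z),v\rangle\le-0.1\gamma+0.02(\gamma+0.1)$. Since $-0.12-\ln0.88<0.008$, Lemma 2.1(1) yields
$$\Phi(z+v)-\Phi(z)\le-0.08\gamma+0.01\le-0.04\gamma.$$

When Step 4 produces $x^{k+1}$, Lemma 3.2 shows that $(x^{k+1},\ell_k)$ is admissible and $\pi(x^{k+1},\ell_k)\le-\sigma$. The remaining claims follow from Lemma 3.1 by induction. □

## 4 The upper bound

We first bound the length of the inner loop and then examine the returned point.

**Lemma 4.1** *Suppose that A1–A3 hold. For each $k$, Step 2 is executed at most*
$$1+\max\Big\{100,\ 32\eta\sqrt{(m+1)\varepsilon^2/(L\delta)}\Big\}$$
*times.*

*Proof* Suppose that Step 2 is executed at $z_0,\dots,z_N$, with values $\theta_j$ and $\gamma_j$, where $N\ge1$. Then $\gamma_j>1/4$ for $j<N$, and $\mu\Phi(z_N)>-\sigma$. By Lemma 3.3,

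$$\sum_{j<N}\gamma_j\le25\sigma/\mu. \tag{4.1}$$

If $\mu=\sigma$, this gives $N\le100$. So assume $\mu=\delta/(8(m+1)\eta)$.

We claim that $\theta_{N-1}\ge\mu/(36R)$. This is clear if $\theta_{N-1}>1/2$. Otherwise put $z=z_{N-1}$ and $a=\|g\|_z^*$, and take $v$ with $\|v\|_z=1/2$ and $\langle g,v\rangle=a/2$. Lemma 3.2, convexity, Lemma 2.1(1) and (3.8) give
$$\frac a2-\frac{2R}\mu\le\langle g,z+v-z_0\rangle\le\Phi(z+v)\le\frac{\theta_{N-1}a}2+0.21.$$
Hence $a\le9R/\mu$, and $\theta_{N-1}=\gamma_{N-1}/a\ge\mu/(36R)$.

Therefore $\theta_N\ge0.6\,\theta_{N-1}\ge\mu/(60R)$. The update of $\theta$ now implies
$$\sum_{j<N}\frac1{\gamma_j}\le10\ln\frac{60R}\mu\le40\eta.$$
By (4.1) and the Cauchy–Schwarz inequality,
$$N^2\le1000\,\eta\sigma/\mu=1000\,\eta^2(m+1)\varepsilon^2/(L\delta).\qquad\square$$

**Lemma 4.2** *Suppose that A1–A3 hold. If Algorithm B returns $x^k$, then $x^k$ is an $(\varepsilon,\delta)$-FJ point.*

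*Proof* Let $z=(d,t)$ be the last inner point, and let $Y=\operatorname{diag}(\nu,\Lambda)$ be the matrix computed together with $v^0$. By (3.8), $\|v^0\|_z\le0.27$. By (3.5) and (3.6),
$$Y=\mu S^{-1/2}(I-E)S^{-1/2}\quad\text{with}\quad\|E\|_F\le0.27,\qquad\operatorname{Tr}Y=1.$$
Thus $Y\succ0$ and $\kappa:=\mu\operatorname{Tr}(S^{-1})\le1/0.73$. The first equation of (3.6) gives
$$r:=\Pi J^*Y=-2L(d+\kappa v_d^0).$$

For $\tilde z=(\tilde d,\tilde t)$ in the domain of $\Phi$, let $u_i(\tilde z)>0$ be the eigenvalues of $YS(\tilde z)/\mu$, and put
$$\Psi(\tilde z)=\mu\sum_{i=1}^{m+1}\big(u_i(\tilde z)-1-\ln u_i(\tilde z)\big)+L\Big\|\tilde d+\frac r{2L}\Big\|^2.$$
Since $\langle Y,S(\tilde z)\rangle=\tilde t-\langle Y,B\rangle-r^T\tilde d-L\|\tilde d\|^2$, the difference $\Psi-\mu\Phi$ is constant.

At $z$, the first term of $\Psi$ is at most $\mu\|E\|_F^2$. The second equals $L\kappa^2\|v_d^0\|^2$, which is at most $\kappa\mu\|v^0\|_z^2/2$ by (3.5). Hence $\Psi(z)\le\mu\le\sigma$. Since $\mu\Phi(z_0)-\mu\Phi(z)\le\sigma$, we obtain $\Psi(z_0)\le2\sigma$.

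Both terms of $\Psi(z_0)$ are nonnegative. The second gives $\|r\|^2\le8L\sigma=\varepsilon^2$. The first, together with $\ln u\le u/2$, gives $\langle Y,S_0\rangle\le2\bar\mu+4\sigma$. By (3.2), (3.4) and $4\sigma\le\delta/2$,
$$\langle\Lambda,-\mathcal A(x^k)\rangle\le\langle Y,-B\rangle=\langle Y,S_0\rangle-t_k\le2\bar\mu+4\sigma+\delta_1\le\delta.\qquad\square$$

**Theorem 4.1** *Suppose that A1–A3 hold, with $\varepsilon^2/L\le\delta\le\Delta$ and $R\ge2\Delta$. Then Algorithm B returns a strictly feasible $(\varepsilon,\delta)$-FJ point after at most $1+16N_1$ evaluations and $O(N_1+\eta N_2)$ SLEs. The implied constant is universal.*

*Proof* By Lemma 3.3 and A3,
$$f(x^0)-\Delta\le f(x^k)<\ell_k\le f(x^0)+\delta-k\sigma.$$
Hence $k\le2\Delta/\sigma=16N_1$. Now apply Lemmas 4.1 and 4.2, noting that $N_2=N_1\sqrt{m\varepsilon^2/(L\delta)}$. □

## 5 The lower bound

We work in normalized units until Theorem 5.1. The variable is $x=(y,X,\tau)\in V:=R^{n'}\times\mathcal S^m\times R$, and the matrix constraint is given by the fixed linear map

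$$A(x)=-mX-\tau I.$$

Fix $C^\infty$ functions $\psi,\varphi,\Gamma:R\to R$ with the following properties.

- The function $\psi$ is nondecreasing, equals $0$ on $(-\infty,2]$, and equals $1$ on $[3,\infty)$.
- The function $\varphi$ is nonnegative and nondecreasing. Its derivative has compact support and equals $10$ on $[-10,10]$.
- The function $\Gamma$ vanishes on $(-\infty,1]$. It satisfies $0\le\Gamma'\le1$, with $\Gamma'=1$ on $[2,\infty)$.

Given orthonormal vectors $a_i,b_i,z_i\in R^{n'}$ for $1\le i\le s$, write $\alpha_i=a_i^Ty$, $\beta_i=b_i^Ty$ and $\zeta_i=z_i^Ty$. Put $\psi_i=\psi(\zeta_i)$, $\psi_0=1$ and $\psi_{s+1}=0$. Define

$$G_0(y)=\sum_{i=1}^s(1-\psi_i)\Big[\psi_{i-1}\big(\varphi(\alpha_i)+\psi(\beta_i)\varphi(\zeta_i)\big)+\psi_{i+1}\varphi(\zeta_i)\Big].$$

Each coordinate occurs in at most three summands. Hence there is a universal constant $K$ with $K\ge4+|\partial G_0/\partial\zeta_i|$ everywhere. The objective is

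$$F(x)=\tfrac12\|y\|^2-G(y)+\tau,\qquad G(y)=G_0(y)+K\sum_{i=1}^s\Gamma(\zeta_i). \tag{5.1}$$

**Definition 5.1** Let $s\ge1$ and $r\ge0$ be integers. An *$(s,r)$-instance* is a problem $\min\{F(x):A(x)\preceq0,\ x\in\mathcal N\}$ in which

$$\begin{aligned}&(0,0,1),\quad(z_i,0,0),\quad(a_i+b_i,P_i,0)\ \in\mathcal N,\\&(0,I,0),\quad(a_i-b_i,Q_i,0)\ \in\mathcal N^\perp\end{aligned} \tag{5.2}$$

for $1\le i\le s$, with matrices $P_i,Q_i$ satisfying

$$P_i\succeq-\frac1mI,\qquad\|P_i\|_F\le\frac14,\qquad Q_i\succeq-\frac{32r^2}mI,\qquad\operatorname{Tr}Q_i=0. \tag{5.3}$$

The mechanism is as follows. In stage $i$ the objective pushes $\alpha_i$ upward, and the constraints make $\beta_i$ follow. Once $\beta_i$ is large, $\zeta_i$ switches on. This starts stage $i+1$ and releases $\alpha_i$ and $\beta_i$, so that the matrix constraint can be used again.

Every feasible point has $\operatorname{Tr}X=0$ and $mX+\tau I\succeq0$. Therefore

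$$\tau\ge0,\qquad\|X\|_F\le\tau,\qquad A(x)\succeq-m\tau I. \tag{5.4}$$

Moreover $0\le\langle Q_i+(32r^2/m)I,\,mX+\tau I\rangle=m\langle Q_i,X\rangle+32r^2\tau$. By (5.2),

$$\alpha_i-\beta_i=-\langle Q_i,X\rangle\le32r^2\tau/m. \tag{5.5}$$

**Lemma 5.1** *There are universal constants $L_0,K_0\ge1$ with the following property. For any $\delta_0>0$, every $(s,r)$-instance with $x^0=(0,0,\delta_0)$ satisfies A1–A3 with $\delta=\delta_0$, $L=L_0$, $\Delta=2\delta_0+K_0s$ and $R=2m\Delta$.*

*Proof* A1 is clear. Each summand of $G$ has a bounded Hessian, and each coordinate occurs in boundedly many summands. This gives A2.

We have $0\le G(y)\le\sum_i(K|\zeta_i|+C)$ for a universal constant $C$. Hence $F(x^0)\le\delta_0$ and $F(x)\ge\tau-K_0s$ for a suitable $K_0$. A feasible $x$ with $F(x)\le F(x^0)+\delta_0$ thus has $\tau\le2\delta_0+K_0s$, and A3 follows from (5.4). □

**Lemma 5.2** *There is a universal constant $K_1\ge1$ such that, if $32K_1(1+\delta_0)r^2\le m$, no $(1/6,\delta_0)$-FJ point of an $(s,r)$-instance has $\zeta_s=0$.*

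*Proof* Suppose that $x$ is such a point. Testing (2.1) with $(0,0,1)$ gives $|\nu-\operatorname{Tr}\Lambda|\le1/6$, so $\nu\ge1/3$. Since $A$ is linear, (2.1) implies for $d\in\mathcal N$ that

$$\langle\nabla F(x),d\rangle\ge-\tfrac12\|d\|\quad\text{if }A(d)\preceq0, \tag{5.6}$$

$$\langle\nabla F(x),d\rangle\ge-\tfrac12\|d\|-3\delta_0\quad\text{if }A(x+d)\preceq0. \tag{5.7}$$

First we show that exactly one stage is active. Taking $d=\pm(z_i,0,0)$ in (5.6) gives

$$|\zeta_i-\partial G/\partial\zeta_i|\le1/2. \tag{5.8}$$

If $\zeta_i\in[2,3]$, then $\partial G/\partial\zeta_i\ge4$, which contradicts (5.8). So each index is either *on*, meaning $\zeta_i>3$, or *off*, meaning $\zeta_i<2$. If $i$ is off, then
$$\frac{\partial G}{\partial\zeta_i}=K\Gamma'(\zeta_i)+\big(\psi_{i-1}\psi(\beta_i)+\psi_{i+1}\big)\varphi'(\zeta_i)\ge0.$$
By (5.8), $\zeta_i\ge-1/2$, so $\varphi'(\zeta_i)=10$. Using (5.8) again, we get

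$$\psi_{i-1}\psi(\beta_i)+\psi_{i+1}\le1/4. \tag{5.9}$$

Hence all indices after an off index are off. The index $s$ is off, so there is a first off index $j$. By (5.9), $\beta_j<3$. The factor $(1-\psi_i)\psi_{i-1}$ equals $1$ for $i=j$ and $0$ otherwise. Thus all derivatives of $G$ in the coordinates $\alpha_i,\beta_i$ vanish, except possibly
$$\partial G/\partial\alpha_j=\varphi'(\alpha_j),\qquad\partial G/\partial\beta_j=\psi'(\beta_j)\varphi(\zeta_j).$$

Next we bound $\tau$ independently of $s$. Let $\hat y=y-\sum_i\zeta_iz_i$ and $d=-(\hat y,X,\tau)$. Then $d\in\mathcal N$ and $A(x+d)=0$. Since $\varphi'$ and $\psi'$ have compact support,
$$\langle\nabla F(x),d\rangle\le-\|\hat y\|^2-\tau+C$$
for a universal constant $C$. By (5.4), $\|d\|\le\|\hat y\|+\sqrt2\,\tau$. Now (5.7) gives
$$(1-1/\sqrt2)\,\tau\le C+3\delta_0+\tfrac12\|\hat y\|-\|\hat y\|^2\le C+3\delta_0+\tfrac1{16}.$$
So $\tau\le K_1(1+\delta_0)$ for a universal $K_1$. By (5.5) and the hypothesis on $r$, we have $\alpha_j\le\beta_j+1<4$.

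Finally take $d=(a_j+b_j,P_j,1)\in\mathcal N$. By (5.3), $A(d)\preceq0$ and $\|d\|\le2$. However,
$$\langle\nabla F(x),d\rangle\le\alpha_j+\beta_j+1-\varphi'(\alpha_j)<-2,$$
both when $-10\le\alpha_j<4$ and when $\alpha_j<-10$. This contradicts (5.6). □

It remains to hide each vector $b_i$ from $r$ arbitrary SLEs. Let $n=\dim V$. The oracle will maintain orthogonal subspaces $U$ and $W$, which record the commitments $U\subset\mathcal N$ and $W\subset\mathcal N^\perp$.

It will also keep two vectors $p\perp W$ and $q\perp U$ with $\langle p,q\rangle=1$. Each of the statements $p\in\mathcal N$ and $q\in\mathcal N^\perp$ is then consistent with all answers given so far, although they cannot both be true. The next lemma shows that this ambiguity can be preserved through any SLE by moving $p$ and $q$ in two orthogonal directions.

**Lemma 5.3** *Let $U\perp W$ be subspaces of $V$ with $\dim U+\dim W\le n-4$. Let $p\perp W$, $q\perp U$ and $\langle p,q\rangle=1$. Let $\mathcal M\subset V\times V$ be a subspace of dimension at least $n+1$. Then there is a subspace $\mathcal Z$ containing $U,W,p,q$, of dimension at most $\dim U+\dim W+6$, with the following property.*

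*For all orthonormal $e_1,e_2\perp\mathcal Z$ and all $\rho>0$, there are a pair*
$$(p',q')\in\Big\{(p,q),\ \big(p+\rho e_1,\ q+\tfrac2\rho e_2\big),\ \big(p+\rho e_2,\ q+\tfrac2\rho e_1\big)\Big\}$$
*and a nonzero $(u,w)\in\mathcal M$ such that*

$$u\perp W,\qquad w\perp U,\qquad\langle u,w\rangle=\langle u,q'\rangle=\langle w,p'\rangle=0. \tag{5.10}$$

*Proof* Put $V_0=(U+W)^\perp$ and $N=\dim V_0\ge4$. The space $\mathcal M\cap(W^\perp\times U^\perp)$ has dimension at least $N+1$. If it contains a nonzero element of $U\times W$, that element satisfies (5.10) with $(p',q')=(p,q)$. Otherwise it projects injectively into $V_0\times V_0$. On $W^\perp\times U^\perp$, the three inner products in (5.10) depend only on the projections of their arguments onto $V_0$. We may therefore assume that $V=V_0$ and $U=W=\{0\}$.

Consider the quadratic form $\mathcal Q(u,w)=\langle u,w\rangle$. Since $\langle p,q\rangle\ne0$, it has signature $(N-1,N-1)$ on $\mathcal H=q^\perp\times p^\perp$. The space $\mathcal M_1=\mathcal M\cap\mathcal H$ has dimension at least $N-1$. If $\mathcal Q$ vanishes at a nonzero point of $\mathcal M_1$, we again take $(p',q')=(p,q)$. Otherwise $\mathcal Q$ is definite on $\mathcal M_1$. Since (5.10) is invariant under $w\mapsto-w$, we may assume that it is negative definite.

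Then $\dim\mathcal M_1=N-1$ and $\dim\mathcal M=N+1$. Let $\mathcal M_2$ be the $\mathcal Q$-orthogonal complement of $\mathcal M_1$ in $\mathcal M$. We have $\mathcal M=\mathcal M_1\oplus\mathcal M_2$, and the map
$$(u,w)\mapsto(\alpha,\beta):=(\langle u,q\rangle,\langle w,p\rangle)$$
is a bijection from $\mathcal M_2$ onto $R^2$.

For $(u,w)\in\mathcal M_2$, the vector $(u-\alpha p,w-\beta q)$ lies in $\mathcal H$ and is $\mathcal Q$-orthogonal to $\mathcal M_1$. Since $\mathcal M_1$ is a maximal negative definite subspace of $\mathcal H$, the form $\mathcal Q$ is nonnegative at this vector. Expanding it gives

$$\mathcal Q(u,w)\ge\alpha\beta\quad\text{on }\mathcal M_2. \tag{5.11}$$

Let $\mathcal Z$ be spanned by $p$, $q$ and the four components of a basis of $\mathcal M_2$, together with the original $U$ and $W$. Given $e_1,e_2$, write $u_i=\langle u,e_i\rangle$ and $w_i=\langle w,e_i\rangle$. The form
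$$\mathcal Q(u,w)+u_1w_2+u_2w_1$$
vanishes on $q^\perp\times\operatorname{span}(e_1-e_2)$. This is an $N$-dimensional subspace of the $(2N-2)$-dimensional space $\mathcal H$, so it meets $\mathcal M_1$ nontrivially. After exchanging $e_1$ and $e_2$ if necessary, we obtain a nonzero element of $\mathcal M_1$ with

$$\mathcal Q(u,w)+2u_2w_1\ge0. \tag{5.12}$$

Put $p'=p+\rho e_1$ and $q'=q+(2/\rho)e_2$. To each $(u,w)\in\mathcal M_1$ add the element of $\mathcal M_2$ with $(\alpha,\beta)=(-2u_2/\rho,-\rho w_1)$. This defines an injective linear map $\mathcal T:\mathcal M_1\to\mathcal M$. The vectors $e_1,e_2$ are orthogonal to the components of $\mathcal M_2$. Hence every $(\bar u,\bar w)$ in the range of $\mathcal T$ satisfies $\langle\bar u,q'\rangle=\langle\bar w,p'\rangle=0$.

By (5.11), $\mathcal Q(\mathcal T(u,w))\ge\mathcal Q(u,w)+2u_2w_1$. So $\mathcal Q\circ\mathcal T$ is nonnegative at the element in (5.12). On the other hand, $\dim\mathcal M_1\ge3$, so some nonzero element of $\mathcal M_1$ has $u_2=w_1=0$. This element is fixed by $\mathcal T$, and $\mathcal Q\circ\mathcal T$ is negative there. Thus $\mathcal Q\circ\mathcal T$ vanishes at a nonzero point, whose image satisfies (5.10). □

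**Lemma 5.4** *Let $T=s(r+1)$. Suppose either that $r=0$, or that $m\ge128$ and $T\le m/80$. Let $n'\ge5T+N_e+6$. Consider a deterministic SLE method that makes at most $N_e$ evaluations and solves fewer than $T$ SLEs. Then there is an $(s,r)$-instance on which, with valid oracle answers, the output has $\zeta_s=0$. This holds even if evaluations return all derivatives of $F$.*

*Proof* We first rewrite an SLE. Replace the right-hand side of (2.2) by $\lambda b$, with a new scalar unknown $\lambda$. Any nonzero solution of this system is a valid answer, after division by $\lambda$ if $\lambda\ne0$.

Since $A$ is known, the solutions with $(d,w)\in V\times V$ unrestricted form a known space of dimension at least $n+1$. If that space has a nonzero element with $d=w=0$, the oracle returns this element, which is valid for every $\mathcal N$. Otherwise its projection $\mathcal M$ into $V\times V$ has dimension at least $n+1$. The oracle must then supply a nonzero element of $\mathcal M\cap(\mathcal N\times\mathcal N^\perp)$.

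Start with $U=\operatorname{span}(0,0,1)$ and $W=\operatorname{span}(0,I,0)$. After each answer $(u,w)$, add $u$ to $U$ and $w$ to $W$. Call a unit vector of $R^{n'}$ *fresh* if it is orthogonal to all vectors $a_i,b_i,z_i$ chosen so far, and to the $y$-parts of $U$, of $W$ and of all points evaluated so far. The bound on $n'$ guarantees that fresh vectors exist.

Stage $i$ begins with the choice of a fresh $a_i$ and with $p=q=(a_i,0,0)$. It lasts for $r+1$ SLEs.

*The first $r$ SLEs.* These are answered by Lemma 5.3 with $\rho=1/(4r)$. At all times
$$\dim\mathcal Z\le2+2T+3s+6\le5T+8\le m/8.$$
Apply Lemma 2.2 to the $X$-parts of $\mathcal Z$, and take $e_j=(0,E_j,0)$ for $j=1,2$. Then replace $(p,q)$ by $(p',q')$. By (5.10) and $e_j\perp\mathcal Z$, the relations $U\perp W$, $p\perp W$, $q\perp U$ and $\langle p,q\rangle=1$ are preserved.

Afterwards $p=(a_i,P_i,0)$ and $q=(a_i,Q_i,0)$. The matrix $P_i$ is a sum of at most $r$ terms $E/(4r)$, and $Q_i$ is a sum of at most $r$ terms $8rE$, with each $E$ as in Lemma 2.2. Hence (5.3) holds.

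*The last SLE.* When it arrives, choose a fresh $b_i$ and then a fresh $z_i$. Add $p+(b_i,0,0)$ and $(z_i,0,0)$ to $U$, and add $q-(b_i,0,0)$ to $W$. We still have $U\perp W$, because
$$\langle p+(b_i,0,0),\,q-(b_i,0,0)\rangle=1-1=0.$$
Answer with a nonzero element of $\mathcal M\cap(U\times U^\perp)$. One exists because $\dim(U\times U^\perp)=n$, and recording it preserves $U\perp W$.

*Evaluations.* A point evaluated during stage $i$ has $\beta_i=\zeta_i=0$, and $\alpha_l=\beta_l=\zeta_l=0$ for $l>i$, because the corresponding vectors are chosen fresh later. The functions $\psi$ and $\Gamma$ vanish near $0$. So, in a neighborhood of that point, (5.1) depends only on vectors already chosen. The oracle can therefore return the value and all derivatives of the final $F$.

The method stops before stage $s$ is complete. Treat its output as one more evaluated point, and complete the current stage and all remaining stages without further SLEs. Finally set $\mathcal N=U$. Then (5.2) and (5.3) hold, all answers are valid, and the output has $\zeta_s=0$. □

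We can now prove the main result.

**Theorem 5.1** *There is a universal constant $c>0$ with the following property. Let $\varepsilon^2/L\le\delta\le c\Delta$ and $R\ge2m\Delta$. Let $N_e$ be any nonnegative integer, and let $n$ be sufficiently large in terms of these data and $m$. Consider a deterministic SLE method that makes at most $N_e$ evaluations and returns an $(\varepsilon,\delta)$-FJ point of every problem (1.1) satisfying A1–A3. Then, in the worst case, it solves at least*

$$c\left(\frac{L\Delta}{\varepsilon^2}+\min\left\{m,\ \frac\Delta\varepsilon\sqrt{\frac{Lm}\delta}\right\}\right) \tag{5.13}$$

*SLEs. This remains true if $\mathcal A$ is a known linear map and evaluations return all derivatives of $f$.*

*Proof* Put $\kappa=36L_0\varepsilon^2/L$, $\varrho=6L_0\varepsilon/L$ and $\delta_0=\delta/\kappa$. Rescale an $(s,r)$-instance by
$$f(x)=\kappa F(x/\varrho),\qquad\mathcal A(x)=\kappa A(x/\varrho).$$
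The Lipschitz constant becomes $\kappa L_0/\varrho^2=L$. Since $\kappa/\varrho=6\varepsilon$, the $(\varepsilon,\delta)$-FJ points of the rescaled problem correspond to the $(1/6,\delta_0)$-FJ points of the instance. Define
$$s_0=\Big\lfloor\frac\Delta{2K_0\kappa}\Big\rfloor,\qquad r_0=\Big\lfloor\sqrt{\frac m{32K_1(1+\delta_0)}}\Big\rfloor.$$

For small $c$ we have $s_0\ge1$ and $2\delta\le\Delta/2$. By Lemma 5.1, the rescaled problem then satisfies A1–A3 whenever $s\le s_0$. Since $1+\delta_0\le2L\delta/\varepsilon^2$, there is a universal $c_1>0$ with
$$s_0\ge c_1N_1,\qquad s_0(r_0+1)\ge c_1N_2.$$
By Lemmas 5.2 and 5.4, at least $s(r+1)$ SLEs are needed whenever $s\le s_0$, $r\le r_0$ and the size condition of Lemma 5.4 holds.

The choice $(s,r)=(s_0,0)$ gives the bound $c_1N_1$. As $N_1\ge1$, this proves (5.13) when $m$ is below any fixed universal constant.

For larger $m$ we have $m\ge128$ and $r_0+1\le\sqrt m+1\le m/80$. Take $r=r_0$ and $s=\min\{s_0,\lfloor m/(80(r_0+1))\rfloor\}$. Then
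$$s(r+1)\ge\min\{c_1N_2,\ m/160\}.$$
Averaging the two bounds and decreasing $c$ proves (5.13). □

The hard problems have linear constraints and satisfy Slater's condition. By Remark 2.1, the bound also applies to finding $(\varepsilon,\delta)$-KKT points of such problems.

**Corollary 5.1** *Under the hypotheses of Theorem 5.1, let $N_e\ge1+16N_1$. Suppose that either $m\ge L\Delta^2/(\delta\varepsilon^2)$ or $m\le L\delta/\varepsilon^2$. Then the number of SLEs solved by Algorithm B is worst-case optimal among deterministic SLE methods, up to a factor $O(\eta)$. In particular, for $\delta=\varepsilon^2/L$ and $m\ge N_1^2$, the optimal number is $\Omega(\sqrt m\,N_1)$ and $O(\eta\sqrt m\,N_1)$.*

*Proof* The two conditions on $m$ mean $N_2\le m$ and $N_2\le N_1$, respectively. In either case (5.13) is $\Omega(N_1+N_2)$, and Theorem 4.1 gives the upper bound. □

## 6 Concluding remarks

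For matrix constraints of large order, we have determined up to a logarithm how many SLEs a deterministic QP-free method needs under A1–A3. Take $L=\Delta=1$. The answer is $\sqrt m\,\varepsilon^{-2}$ when $\delta=\varepsilon^2$ and $m\ge\varepsilon^{-4}$. It is $\sqrt m\,\varepsilon^{-3/2}$ when $\delta=\varepsilon$ and $m\ge\varepsilon^{-3}$. Both rates are attained, up to the logarithm, by a method whose inner step solves two SLEs with a common coefficient matrix.

Some questions remain open. The bounds need not match when $L\delta/\varepsilon^2<m<L\Delta^2/(\delta\varepsilon^2)$, and we do not know whether the factor $\eta$ is necessary. The lower bound does not cover randomized methods, or methods that read the constraint derivatives entry by entry at no cost. The upper bound does not cover nonlinear equality constraints.
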